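# Optimal subsampling for partially linear models with more nuisance parameters than responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of the regression coefficient in a partially linear model when the covariates of $n$ units are available but only $r$ responses can be measured. We show that a well-chosen subsample can cancel a nuisance function that is too complex to be learned from it, and we determine how much can be cancelled. Suppose that the treatment model can be learned from the pool. Then the limit law of an oracle that knows the nuisance function is attainable, for every covariate distribution and every $D$-dimensional nuisance space, if and only if $D=o\{r\log(n/r)\}$. A one-pass Metropolis sampler attains it. For Gaussian covariates and a binary treatment, we find the exact asymptotic minimax risk over all adaptive designs and all estimators. It is $(\sigma^2+\tau^2\rho)/r$, where $\sigma^2$ and $\tau^2$ are the noise and nuisance variances and $\rho\le1$ solves $\rho-1-\log\rho=2r\log(n/r)/D$. For any other covariate distribution, the nuisance term decays at least at the same exponential rate. The sampler extends to instrumental variable models.

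**Keywords:** Covariate balance; high dimensionality; measurement constraints; minimax risk; spread distributions.

## 1. Introduction

In many large studies the covariates are cheap and the response is expensive, so that only $r$ of the $n$ responses can be measured. For parametric models, the choice of these units is well understood. Wang et al. (2018) derived A- and L-optimal sampling probabilities, Zhang et al. (2021) adapted them to unobserved responses, and Wang and Xi (2026) analyzed the pilot step to second order. Wang et al. (2019) showed that selecting extreme covariates lets the variance fall as the pool grows. In all of this work the dimension is small compared with $r$.

Shao et al. (2025) brought optimal subsampling to partially linear models (PLMs; Robinson, 1988) and partially linear instrumental variable models (PLIVMs). Following Chernozhukov et al. (2018), they fit the nuisance functions by machine learning (ML) on a pilot and then sample according to an orthogonal score. Qu et al. (2026) combine debiased ML with a uniform-design subsample. These methods fit the outcome regression on a subsample. For a dense nuisance function with $D$ coefficients, an accurate fit requires $D=o(r)$, however large $n$ is. Indeed, the linear fit in the simulations of Shao et al. is singular with 600 covariates and $r=600$, although $n=10^6$. Their benchmark is an estimator that knows the nuisance function, and they name measurement constraints as an open direction.

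A nuisance function can also be removed by balancing it. Examples include the cube method (Deville and Tillé, 2004), the Gram–Schmidt walk design (Harshaw et al., 2024), its recursive use for subsampling (Addanki et al., 2022), and kernel thinning (Dwivedi and Mackey, 2024). Their guarantees also stop at $D=o(r)$ for general features, and do not improve with the size of the pool. Cytrynbaum (2026) gives limits on balance when every unit is measured. To our knowledge, the value of the $n-r$ unmeasured units for balancing in high dimension has not been determined. Write $L=\log(n/r)$. Our contributions are as follows.

(1) We give a one-pass sampler that attains the oracle limit law whenever $D=o(rL)$, for every covariate distribution, without estimating the outcome regression (Theorems 1 and 3). No procedure can go beyond this threshold (Corollary 4). The sampler has a finite-sample guarantee, provides confidence intervals, and extends to PLIVMs (Theorem 7).

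(2) We determine the exact asymptotic minimax risk for Gaussian covariates, over all estimators and all rules that adapt to the responses already measured (Theorem 5). For every other covariate distribution, we show that the nuisance variance can be reduced with the same exponent (Theorem 6).

We build on two ideas from other fields. The first is to balance vectors by a walk with a Gaussian stationary law (Liu et al., 2022), or by Metropolis rejections (Smirnov and Vershynin, preprint). Those walks keep most of their steps. Ours rejects almost all of them, so we analyze the chain of accepted moves, whose stationary law is known (Douc and Robert, 2011). The second is the spread lemma of Alweiss et al. (2021) and Frankston et al. (2021), which we use to realize dependent designs inside an independent pool.

Section 2 sets out the models. Section 3 contains the sampler and the minimax theory for PLMs, and Section 4 treats PLIVMs. Section 5 discusses what remains open. The proofs are in the appendixes.

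## 2. Models of interest and estimation approach

The PLM with a scalar treatment $d$ is

$$y=\theta_0d+g_0(x)+u,\qquad d=m_0(x)+v, \tag{1}$$

where $\mathbb E[u\mid d,x]=0$ and $\mathbb E[v\mid x]=0$. The PLIVM with a scalar instrument $z$ is

$$y=\theta_0d+g_0(x)+u,\qquad z=h_0(x)+\nu, \tag{2}$$

where $\mathbb E[u\mid z,x]=0$ and $\mathbb E[\nu\mid x]=0$.

The pool consists of $n$ independent and identically distributed (i.i.d.) units. A *procedure* sees everything except the responses. It measures the responses of at most $r$ units, chosen sequentially and possibly at random, and returns an estimate. In asymptotic statements $r\to\infty$ and $L=\log(n/r)\to\infty$, and the model may change with $n$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the population $L_2$ norm, and $\|\cdot\|_Q$ for the $L_2(Q)$ norm.

Suppose for now that $m_0$ is known and $v$ is bounded. Keep each unit with probability proportional to $|v|$, call the kept units *candidates*, and put $\varepsilon=\operatorname{sign}(v)$. The positive and negative parts of $v$ have equal means given $x$. Under the law $Q$ of a candidate, $\varepsilon$ is therefore a fair sign independent of $x$. For binary $d$, this is the local case-control step of Fithian and Hastie (2014).

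Given $r$ selected candidates, we use

$$\hat\theta=\frac{\sum_j\varepsilon_jy_j}{\sum_j\varepsilon_jd_j},\qquad\text{so that}\qquad \hat\theta-\theta_0=\frac{\sum_j\varepsilon_ju_j+\sum_j\varepsilon_jg_0(x_j)}{\sum_j\varepsilon_jd_j}. \tag{3}$$

An oracle that subtracts $g_0$ and uses independent candidates has asymptotic variance $V/r$, where

$$V=\frac{\mathbb E|v|\;\mathbb E[|v|u^2]}{(\mathbb Ev^2)^2}.$$

The estimator of Shao et al. (2025) has the same variance when its nuisance functions are known and its probabilities are proportional to $|v|$. Under homoscedastic errors, these are its best response-free probabilities.

The excess error in (3) comes from the *imbalance*

$$T(g)=r^{-1/2}\sum_{j=1}^r\varepsilon_jg(x_j),$$

evaluated at $g=g_0$. We aim to make it small by the choice of candidates alone.

## 3. Subsampling estimation for PLMs

### 3.1 Subsampling scheme via a Metropolis walk

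Let $\phi$ be a finite-dimensional feature map with $|\phi(x)|\le1$. By appending one coordinate, we may assume that $|\phi(x)|=1$. Let $\pi$ be the standard normal density on the feature space. Fix $t>0$, put $p=\mathbb P(|N(0,1)|>t)$, and give each candidate the step $\xi=2t\varepsilon\phi(x)$.

**Algorithm 1** Metropolis subsampling

*Step 1:* Inspect one candidate, with step $\xi$. Draw a state $S$ from the density $p^{-1}\min\{\pi(S),\pi(S+\xi)\}$.

*Step 2:* Inspect further candidates in turn. Select a candidate with probability $\min\{1,\pi(S+\xi)/\pi(S)\}$, and on selection replace $S$ by $S+\xi$. Stop after $r$ selections.

Each decision requires one inner product and no responses.

**Theorem 1** *Let the candidates be i.i.d. from any law $Q$ under which $\varepsilon$ is a fair sign independent of $x$, and let $r$ be even. Algorithm 1 inspects $1+r/p$ candidates on average, and each selected candidate has law $Q$. For every $g\in L_2(Q)$ and every $f=\beta^{\mathrm T}\phi$, we have $\mathbb ET(g)=0$ and*

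$$\{\mathbb ET(g)^2\}^{1/2}\le\|g-f\|_Q+\Big\{\frac{|\beta|^2}{2rt^2}+\frac{\|f\|_Q^2}{2r}\Big\}^{1/2}. \tag{4}$$

**Remark 2** Taking $\beta=0$ shows that the variance of $T(g)$ never exceeds its value under independent sampling, even if the features are useless. When $p$ is of order $r/n$, we have $t^2\sim2L$, and the first term in braces is asymptotic to $|\beta|^2/(4rL)$. The corresponding term for the Gram–Schmidt walk is of order $|\beta|^2/r$.

For example, take a fair binary treatment, 600 independent sign covariates, $r=600$ and $t=3.24$. The algorithm inspects about $5\times10^5$ units on average. By (4), it removes more than 95% of the variance due to any linear $g_0$.

We now allow $m_0$ to be unknown. Choose integers $B\to\infty$ such that $B/r\to0$ and $r/B$ is even. Let $c$ and $C$ be fixed positive constants.

**Algorithm 2** Two-step Metropolis subsampling for PLMs

*Step 1:* Use $(d,x)$ from the first half of the pool to obtain an ML estimator $\tilde m$ and a feature map $\phi$.

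*Step 2:* In the second half, make each unit a candidate with probability $|d-\tilde m(x)|/(2C)$, and put $\varepsilon=\operatorname{sign}\{d-\tilde m(x)\}$. Run Algorithm 1 successively $B$ times, with $p=(r/n)^{1/2}$ and $r/B$ selections per run. Measure the selected responses and compute (3). If the pool runs out, return zero.

Let $W_k$ be the sum of $\varepsilon_j(y_j-\hat\theta d_j)$ over run $k$, and define

$$\hat V=\frac{r\sum_kW_k^2}{(\sum_j\varepsilon_jd_j)^2}.$$

We use the following assumptions.

(A.1) $|d|\le C$, $\mathbb E[|v|\mid x]\ge c$, $\mathbb E[u^2\mid d,x]\ge c$, $\mathbb E[u^4\mid d,x]\le C$ and $\mathbb Eg_0(x)^4\le C$.

(A.2) $|\tilde m|\le C$ and $r\|\tilde m-m_0\|^2=o_P(1)$.

(A.3) For some $\beta$, which may depend on the first half of the pool, $\|g_0-\beta^{\mathrm T}\phi\|=o_P(1)$ and $B|\beta|^2=o_P(rL)$.

Assumption (A.1) consists of overlap and moment conditions. Assumption (A.2) concerns a regression fitted on $n/2$ units. Shao et al. (2025) assume a mean squared error of $o(k^{-\varphi})$ from $k$ training units, and their growth conditions imply $r=o(n^\varphi)$. The rate in (A.2) therefore holds under their conditions. Assumption (A.3) imposes no rate on the approximation error, and it does not require that $g_0$ be estimable from $r$ responses.

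**Theorem 3** *Under (A.1)–(A.3), Algorithm 2 satisfies*

$$\sqrt{r/V}\,(\hat\theta-\theta_0)\longrightarrow N(0,1)$$

*in distribution, and $\hat V/V\to1$ in probability.*

**Corollary 4** *Assume (A.1)–(A.2), and let $g_0$ lie in the span of $D$ known functions of $x$, whose joint distribution is arbitrary.*

*(a) If $D=o(rL)$, then $\phi$ and $B$ can be chosen, without knowledge of that distribution, so that the conclusions of Theorem 3 hold.*

*(b) If $D/(rL)$ does not tend to zero, then no procedure satisfies $\sqrt{r/V}(\hat\theta-\theta_0)\to N(0,1)$ for all such sequences of models. This is so even when the law of $(d,x)$ is known.*

### 3.2 Optimal subsampling strategies

We next find the best possible risk when $D$ is of order $rL$. In this subsection the law of $(d,x)$ is known and $\mathcal G$ is a known $D$-dimensional space of square-integrable functions. For fixed $\sigma,\tau>0$, let $u\sim N(0,\sigma^2)$ be independent of $(d,x)$, and define

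$$\mathcal M=\inf_{\text{procedures}}\ \sup_{|\theta_0|\le1,\ g_0\in\mathcal G,\ \|g_0\|\le\tau}\mathbb E(\hat\theta-\theta_0)^2.$$

We assume that

$$rL/D\to R\in[0,\infty],\qquad L/\log\log r\to\infty. \tag{5}$$

The second condition holds, for example, if $n\ge r^{1+c}$. Put $I(\rho)=(\rho-1-\log\rho)/2$. Let $\rho(R)\in(0,1]$ solve $I(\rho)=R$, and set $\rho(\infty)=0$.

**Theorem 5** *Let $x\sim N(0,I_D)$, let $\mathcal G$ consist of the linear functions, and assume (5).*

*(a) If $d\in\{-1,1\}$ and $c\le\mathbb P(d=1\mid x)\le1-c$, then*

$$r\mathcal M\longrightarrow\sigma^2+\tau^2\rho(R).$$

*(b) If $d\sim N(0,1)$ is independent of $x$ and $0<R<\infty$, then*

$$2rL\,\mathcal M\longrightarrow\min_{0<a\le1}\frac{\sigma^2+\tau^2\rho((1-a)R)}{a}.$$

There are about $e^{rL}$ subsamples, so $rL$ acts as an entropy budget. In (a), all of it is spent on balance. The optimal design makes the vectors $d_jx_j$ negatively equicorrelated, and the limit does not depend on the propensity score. In (b), a fraction $a$ is spent on extreme treatments, as in Wang et al. (2019), and the rest on balance.

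Theorem 5 also shows that the constant in (4) is nearly optimal. In this model, normalizing the features gives $|\beta|^2\sim D\tau^2$. The unavoidable nuisance variance is thus $R\rho(R)\,|\beta|^2/(rL)$. At $\rho=0.2$ the factor $R\rho(R)$ exceeds $0.08$, while Algorithm 1 achieves $1/4$.

For large $R$ we have $\rho(R)\sim e^{-2R-1}$. This exponential decay needs no Gaussian structure.

**Theorem 6** *Let $d$ be as in Theorem 5(a), and assume (5) with $R>0$. For every sequence of laws of $x$ and spaces $\mathcal G$,*

$$\limsup r\mathcal M\le\sigma^2+\frac{\tau^2}{e^{2R}-1}.$$

Gaussian covariates are therefore least favorable, up to a factor in the nuisance term that tends to $e$ as $R\to\infty$. The common exponent $2R$ is that of the Gaussian distortion-rate function.

## 4. Subsampling estimation for PLIVMs

For model (2), run Algorithm 2 with an estimator $\tilde h$ of $h_0$, using $z-\tilde h(x)$ in place of $d-\tilde m(x)$. The formulas for $\hat\theta$ and $\hat V$ are unchanged. Selection now uses only $(z,x)$, so the treatment also needs to be measured on only $r$ units. We replace (A.1)–(A.2) by the following.

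(A.4) $|z|\le C$, $\mathbb E[|\nu|\mid x]\ge c$, $|\mathbb E[\nu d]|\ge c$, $\mathbb E[d^2\mid z,x]\le C$, $\mathbb E[u^2\mid z,x]\ge c$, $\mathbb E[u^4\mid z,x]\le C$ and $\mathbb Eg_0(x)^4\le C$.

(A.5) $|\tilde h|\le C$ and $r\|\tilde h-h_0\|^2=o_P(1)$.

**Theorem 7** *Under (A.3)–(A.5), the conclusions of Theorem 3 hold with*

$$V=\frac{\mathbb E|\nu|\;\mathbb E[|\nu|u^2]}{(\mathbb E[\nu d])^2}.$$

*Corollary 4 also holds with (A.4)–(A.5) in place of (A.1)–(A.2).*

## 5. Conclusions

A pool of $n$ units multiplies by $\log(n/r)$ the number of nuisance parameters that $r$ responses can accommodate without loss. A one-pass algorithm achieves this gain for every covariate distribution, and for Gaussian covariates no procedure achieves a larger order.

Three questions remain open.

1. The designs behind Theorems 5 and 6 use the law of $(d,x)$, and we have no polynomial-time implementation of them. Our bound for Algorithm 1 decays like $1/R$, whereas the optimum decays exponentially.
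2. We do not know whether Gaussian covariates are exactly least favorable.
3. For a vector treatment, Algorithm 1 can be run once for each coordinate of $v$, but we have not determined the minimax constant.

## Appendix A1. A review of spread distributions

Let $Q$ be a law on a standard Borel space $\mathcal X$, and let $\kappa\ge1$. A law $\mu$ on $\mathcal X^r$ is *$\kappa$-spread* if, for every $J\subseteq\{1,\dots,r\}$, its marginal on $J$ has density at most $\kappa^{|J|}$ relative to $Q^J$. We need a coupling form of the spread lemma. Our proof adapts the posterior resampling argument of Mossel et al. (2022).

**Lemma 8** *Let $\mu$ be $\kappa$-spread, let $0<\eta<1$, and let $N\ge15\kappa r\lceil\log(2r/\eta)\rceil$. A pool of $N$ i.i.d. draws from $Q$ can be coupled with $Y\sim\mu$ so that, with probability at least $1-\eta$, the entries of $Y$ are $r$ distinct members of the pool.*

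Sampling from the coupling conditionally on the pool gives a randomized selection rule.

**Proof of Lemma 8.** By attaching independent uniform marks, we may assume that $Q$ has no atoms. A *pattern* is a subset of $\{1,\dots,r\}\times\mathcal X$ with at most one point in each row $\{i\}\times\mathcal X$. We identify $r$-tuples with patterns of size $r$. Densities of random patterns are taken relative to $\sum_JQ^J$.

Put $M=e^2\kappa$. Let $V_1,V_2,\dots$ be independent Poisson processes with intensity $MQ$ in each row. Independently draw $Y_0\sim\mu$, and put $T_0=Y_0$. We construct pairs $(Y_k,T_k)$, without using $V_{k+1},V_{k+2},\dots$, such that

$$Y_k\sim\mu,\qquad T_k\subseteq Y_k\cap Y_0,\qquad Y_k\setminus T_k\subseteq V_1\cup\dots\cup V_k.$$

Given stage $k$, let $\mathcal V=(V_1,\dots,V_k)$ and $W=T_k\cup V_{k+1}$. Draw $(Y_{k+1},T')$ afresh from the conditional law of $(Y_k,T_k)$ given $(\mathcal V,W)$. Put $T_{k+1}=T'\cap T_k$. Since $T'\subseteq W$, the three properties are preserved.

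We claim that $\mathbb E|T_{k+1}|\le\mathbb E|T_k|/e$. Condition on $\mathcal V$, and let $f$ be the density of $T_k$. For a pattern $A$, let $f^\uparrow(A)$ be the integral of $f$ over all extensions of $A$, including $A$ itself. Since $T_k\subseteq Y_0$ and $Y_0$ is independent of $\mathcal V$, we have $f^\uparrow(A)\le\kappa^{|A|}$ almost everywhere. Summing over patterns, define

$$F=\sum_{U\subseteq W}f(U)M^{-|U|},\qquad F'=\sum_{U\subseteq W}f(U)M^{-|U|}e^{|U\cap T_k|}.$$

The multivariate Mecke formula (Last and Penrose, 2018, Theorem 4.4) gives, for nonnegative $H$,

$$\mathbb E\sum_{U\subseteq V_{k+1}}f(U)M^{-|U|}H(U,V_{k+1})=\mathbb EH(T_k,W).$$

Thus $F$ is the density of $W$ relative to the law of $V_{k+1}$, which implies $\mathbb E\log F\ge0$. It also follows that $\mathbb P(T'=U\mid W,T_k)=f(U)M^{-|U|}/F$. Splitting $U$ into its parts in $T_k$ and in $V_{k+1}$ gives

$$\mathbb E[F'\mid T_k]=\sum_{A\subseteq T_k}(e/M)^{|A|}f^\uparrow(A)\le(1+1/e)^{|T_k|}.$$

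Two applications of Jensen's inequality now prove the claim:

$$\mathbb E|T'\cap T_k|\le\mathbb E\log(F'/F)\le\mathbb E\log F'\le\mathbb E|T_k|/e.$$

For $k=\lceil\log(2r/\eta)\rceil$, it follows that $\mathbb P(T_k\ne\emptyset)\le\eta/2$. The number of Poisson points used exceeds $2krM\le N$ with probability at most $e^{-krM/3}\le\eta/2$. Taking their locations successively from the pool completes the proof. ∎

## Appendix A2. Proofs of Theorems

**Proof of Theorem 1.** Since $|\xi|=2t$, we have $\int\min\{\pi(S),\pi(S+\xi)\}\,dS=p$ for every candidate. Hence

$$\Lambda(dS,d\varepsilon,dx)=p^{-1}\min\{\pi(S),\pi(S+\xi)\}\,dS\,Q(d\varepsilon,dx)$$

is a probability law whose $(\varepsilon,x)$-marginal is $Q$. It is invariant under the map

$$(S,\varepsilon,x)\mapsto(S+\xi,-\varepsilon,x). \tag{6}$$

Let $A(S)>0$ be the probability that a fresh candidate is selected in state $S$. The $S$-marginal of $\Lambda$ is $\omega(dS)=\pi(S)A(S)\,dS/p$.

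Let $S_j$ be the state after $j$ selections. Step 1 gives $S_0\sim\omega$. If $S_{j-1}\sim\omega$, then $(S_{j-1},\varepsilon_j,x_j)\sim\Lambda$, and so $S_j\sim\omega$ by (6). Each selected candidate therefore has law $Q$, and the mean waiting time per selection is $\int A^{-1}d\omega=1/p$. By (6), the transition operator $K$ of $(S_j)$ is a self-adjoint contraction on $L_2(\omega)$.

Put $G_j=\varepsilon_jg(x_j)$, which has mean zero, and $H(S)=\mathbb E[G_j\mid S_{j-1}=S]$. By (6), $\mathbb E[G_j\mid S_j]=-H(S_j)$. The Markov property then gives $\mathbb E[G_jG_{j+k}]=-\langle H,K^{k-1}H\rangle$ for $k\ge1$. Consequently,

$$\mathbb E\Big(\sum_{j=1}^rG_j\Big)^2=r\|g\|_Q^2-2\sum_{l=1}^{r-1}\langle H,(\mathrm{Id}+K+\dots+K^{l-1})H\rangle.$$

Each polynomial $1+s+\dots+s^{l-1}$ is nonnegative on $[-1,1]$. The spectral theorem yields

$$\mathbb ET(g)^2\le\|g\|_Q^2\qquad\text{for all }g\in L_2(Q). \tag{7}$$

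For $f=\beta^{\mathrm T}\phi$ the sum telescopes. With $U(S)=\beta^{\mathrm T}S$, we have $T(f)=\{U(S_r)-U(S_0)\}/(2t\sqrt r)$. As $r$ is even, $K^r$ is positive semidefinite, and so

$$\mathbb ET(f)^2=\frac{\|U\|_\omega^2-\langle U,K^rU\rangle}{2rt^2}\le\frac{\|U\|_\omega^2}{2rt^2}.$$

Under $\Lambda$ and given $\xi$, the midpoint $w=S+\xi/2$ has density proportional to $\pi(w)e^{-|w^{\mathrm T}\xi|/2}$. This law is centered. It is standard normal orthogonally to $\xi$ and has variance at most one along $\xi$. Thus $\|U\|_\omega^2\le|\beta|^2+t^2\|f\|_Q^2$. Applying (7) to $g-f$ and using the triangle inequality proves (4). ∎

**Proof of Theorems 3 and 7.** Theorem 3 is the case $z=d$, so we treat model (2). The last assertion of Theorem 7 is proved with Corollary 4 below. Condition on the first half of the pool. By passing to subsequences, we may treat the $o_P$ conditions as deterministic. For now, extend the second half to an infinite stream.

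*(i) Reduction to fair signs.* Put

$$\tilde\nu=z-\tilde h(x),\qquad\Delta=h_0-\tilde h,\qquad b(x)=\Delta(x)/\mathbb E[|\tilde\nu|\mid x].$$

We have $\mathbb E[|\tilde\nu|\mid x]\ge\max(|\Delta|,c-|\Delta|)\ge c/2$, so $|b|\le\min(1,2|\Delta|/c)$. A candidate pair $(\varepsilon,x)$ has law $\{1+\varepsilon b(x)\}\tilde Q$. Under $\tilde Q$, the sign is fair and independent of $x$, and $x$ has density at most $4C/c$ relative to its population law. In particular, $r\|b\|_{\tilde Q}^2\to0$.

Call the algorithm *ideal* when its candidate pairs have law $\tilde Q$. Its *path* consists of the initial candidates, the initial states and the selected pairs. The likelihood ratio of the actual path to the ideal path is a product of $r+B$ factors

$$\ell_j=\{1+\varepsilon_jb(x_j)\}/(1+\bar b_j),$$

where $\bar b_j$ is the ideal conditional mean of $\varepsilon_jb(x_j)$ given the past. Write $\mathbb E_j$ for this conditional expectation, and let $Y_j=\sqrt{\ell_j}-1$. Since $\mathbb E_j\ell_j=1$,

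$$-\mathbb E_jY_j=\tfrac12\mathbb E_jY_j^2\le1-(\mathbb E_j\sqrt{\ell_j})^2=\min_s\mathbb E_j(s\sqrt{\ell_j}-1)^2\le\mathbb E_jb(x_j)^2.$$

Each $x_j$ has law $\tilde Q$ by Theorem 1, so $\sum_j\mathbb EY_j^2\to0$. Splitting $\sum_jY_j$ into its martingale and predictable parts shows that it tends to zero in probability. Hence $\prod_j\ell_j\to1$ in probability. By Scheffé's lemma, the total variation distance between the two path laws tends to zero.

*(ii) The pool suffices.* Given the actual path, the waiting times have means $1/\{A(S_{j-1})(1+\bar b_j)\}$, where $A$ is the ideal selection probability. Under the ideal law, $\sum_j\bar b_j^2=o_P(1)$ and $\sum_jA(S_{j-1})^{-1}=O_P(r/p)$. By (i), these statements also hold under the actual law. A unit becomes a candidate with probability at least $c/(4C)$. The algorithm therefore uses $O_P(r/p)=o_P(n)$ units.

*(iii) The limit law.* Given the path, the selected pairs $(d_j,u_j)$ are independent, each with the conditional law of a candidate given $(\varepsilon_j,x_j)$. Use the same conditional laws in the ideal algorithm. Where one is undefined, use the population law given $x$. By (i), it suffices to analyze the ideal algorithm, whose $B$ runs are independent.

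Let $N_k$ be the sum of $\varepsilon_jg_0(x_j)$ over run $k$. These sums are centered. Since $t^2\sim L$, Theorem 1 with run length $r/B$, together with (A.3), gives $r^{-1}\sum_k\mathbb EN_k^2\to0$. Thus

$$r^{-1/2}\sum_kN_k=o_P(1),\qquad r^{-1}\sum_kN_k^2=o_P(1). \tag{8}$$

The average of a bounded function of $(\varepsilon_j,x_j)$ over all selections has mean equal to its $\tilde Q$-integral and variance $O(1/B)$. That integral differs by $o(1)$ from the integral under the actual candidate law. Using $\|\Delta\|\to0$ and (A.4), we obtain

$$\frac1r\sum_j\varepsilon_jd_j=\frac{\mathbb E[\nu d]}{\mathbb E|\nu|}+o_P(1),\qquad\frac1r\sum_j\mathbb E[u_j^2\mid\varepsilon_j,x_j]=\frac{\mathbb E[|\nu|u^2]}{\mathbb E|\nu|}+o_P(1). \tag{9}$$

Given the path, the $u_j$ are centered and have bounded fourth moments. Lyapunov's theorem, together with (3), (8) and (9), proves asymptotic normality.

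Finally, write $W_k=U_k+N_k-(\hat\theta-\theta_0)E_k$, where $U_k$ and $E_k$ are the run sums of $\varepsilon_ju_j$ and $\varepsilon_jd_j$. Given the path, $r^{-1}\sum_kU_k^2$ has variance $O(1/B)$, and its mean is the second average in (9). Moreover, $(\hat\theta-\theta_0)^2r^{-1}\sum_kE_k^2=O_P(1/B)$. With (8) and (9), this gives $\hat V/V\to1$. ∎

**Proof of Theorem 6.** We may assume that $r$ is even. Keep a unit with probability $c/\mathbb P(d\mid x)$, and put $\varepsilon=d$. Among kept units, $\varepsilon$ is a fair sign independent of $x$, and $x$ has its original law. Call this joint law $Q$. At least $cn$ units are kept, except with probability at most $e^{-cn/4}$.

Let $\psi$ be the vector of an orthonormal basis of $\mathcal G$. Put $\zeta=\varepsilon\psi(x)$ and $S=r^{-1/2}\sum_j\zeta_j$. Fix $\lambda>1/(e^{2R}-1)$, and define

$$d\mu=Z^{-1}e^{-|S|^2/(2\lambda)}\,dQ^r,$$

where $Z$ is the normalizing constant. The characteristic function $\chi$ of $\zeta$ is real. Let $\gamma\sim N(0,(\lambda r)^{-1}I_D)$. Then $e^{-|w|^2/(2\lambda r)}=\mathbb Ee^{i\gamma^{\mathrm T}w}$ for every $w$, and hence $Z=\mathbb E\chi(\gamma)^r=\mathbb E|\chi(\gamma)|^r$.

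*(i) The law $\mu$ is spread.* For $|J|=k$, its marginal density is

$$Z^{-1}\mathbb E\big[e^{i\gamma^{\mathrm T}\sum_{j\in J}\zeta_j}\chi(\gamma)^{r-k}\big]\le Z^{-1}\mathbb E|\chi(\gamma)|^{r-k}\le Z^{-k/r},$$

by Jensen's inequality. So $\mu$ is $\kappa$-spread with $\kappa=Z^{-1/r}$.

*(ii) The size of $\kappa$.* Put $b=1/(1+\lambda)$. Let $\ell$ be the density of $N(0,(b/r)I_D)$ relative to the law of $\gamma$. Jensen's inequality gives

$$\mathbb E[\ell(\gamma)\chi(\gamma)]=\mathbb Ee^{-b|\zeta|^2/(2r)}\ge e^{-bD/(2r)}.$$

Hölder's inequality and a Gaussian integral give

$$\{\mathbb E[\ell\chi]\}^r\le Z\{\mathbb E\ell^{r/(r-1)}\}^{r-1}=Z(1-b)^{-D/2}\Big(1+\frac b{r-1}\Big)^{-(r-1)D/2}.$$

Using $\log(1+s)\ge s-s^2/2$, we conclude that

$$-\log Z\le\frac D2\Big\{\log(1+1/\lambda)+\frac1r\Big\}.$$

Since $\log(1+1/\lambda)<2R$, eventually $\log\kappa\le(1-c')L$ for some $c'>0$.

*(iii) The imbalance under $\mu$.* For any vector $h$, completing the square gives

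$$\mathbb E_\mu e^{h^{\mathrm T}S}=e^{\lambda|h|^2/2}Z^{-1}\mathbb E\big[\chi(\gamma)^re^{-i\lambda\sqrt r\,\gamma^{\mathrm T}h}\big]\le e^{\lambda|h|^2/2}.$$

Expanding at $h=0$ shows that $\mathbb E_\mu SS^{\mathrm T}\preceq\lambda I_D$. Therefore $\mathbb E_\mu T(g_0)^2\le\lambda\tau^2$.

By (5), $\log(2rn^2)=e^{o(L)}$. Lemma 8 thus applies to the kept units with $\eta=n^{-2}$. Use (3) if the selection succeeds, and return zero otherwise. The errors $u_j$ are independent of the selection, so the risk is at most $(\sigma^2+\lambda\tau^2)/r+o(1/r)$. Let $\lambda$ decrease to $1/(e^{2R}-1)$. ∎

**Proof of Theorem 5.** Write $g_0(x)=\beta^{\mathrm T}x$.

*Upper bounds.* In (a), the case $R=\infty$ follows from Theorem 6. For $R=0$, use $r$ independent units kept as in its proof. Suppose now that $0<R<\infty$, so that $D/r\to\infty$.

In (a), keep units as in the proof of Theorem 6 and put $a=0$. In (b), fix $0<a<1$, keep the units with $|d|\ge\sqrt{2aL}$, and put $\varepsilon=\operatorname{sign}(d)$. In both cases at least $re^{(1-a)L-o(L)}$ units are kept, except with probability $O(n^{-2})$. Their vectors $\zeta=\varepsilon x$ are i.i.d. standard normal.

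Fix $\rho'\in(\rho((1-a)R),1)$ and $\delta\in(0,1)$ such that $I(\rho')+\delta/2<(1-a)R$. Put $b=1-\rho'$. Let $\mu_0$ be the centered Gaussian law with

$$\operatorname{Cov}(\zeta_i,\zeta_j)=(1\{i=j\}-b/r)I_D.$$

For $|J|=\alpha r>0$, put $S_J=|J|^{-1/2}\sum_{j\in J}\zeta_j$. Under $\mu_0$, we have $S_J\sim N(0,(1-\alpha b)I_D)$. Relative to the standard normal law, the marginal on $J$ has log density

$$-\frac D2\log(1-\alpha b)-\frac{\alpha b}{2(1-\alpha b)}|S_J|^2. \tag{10}$$

Let $G$ be the event that $|S_J|^2\ge(1-\delta)(1-\alpha b)D$ for every nonempty $J$. The chi-square lower tail bound gives $\mu_0(G^c)\le2^re^{-D\delta^2/4}\to0$. On $G$, convexity in $\alpha$ shows that (10) is at most

$$\frac D2\{-\log(1-\alpha b)-(1-\delta)\alpha b\}\le\alpha D\{I(\rho')+\delta/2\}.$$

Hence $\mu=\mu_0(\cdot\mid G)$ is eventually $\kappa$-spread, with

$$\kappa=2\exp[(D/r)\{I(\rho')+\delta/2\}]\le e^{(1-a-c')L}$$

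for some $c'>0$. Also, $\mathbb E_\mu T(g_0)^2\le\rho'\tau^2/\mu_0(G)$.

Apply Lemma 8 with $\eta=n^{-2}$ and use (3), returning zero on failure. The denominator in (3) equals $r$ in (a) and is at least $r\sqrt{2aL}$ in (b). Letting $\rho'$ decrease to $\rho((1-a)R)$, and optimizing over $a$ in (b), gives both upper bounds. The endpoint $a=1$ follows by continuity.

*Lower bounds.* This part does not use the second condition in (5). First let $R<\infty$, and fix $\tau'<\tau$. Give $\theta_0$ a centered normal prior with variance $r^{-1/2}$, and independently let $\beta\sim N(0,\tau'^2I_D/D)$. The prior mass outside the parameter set tends to zero.

Let $X$ be the $n\times D$ covariate matrix and $\mathbf d$ the vector of treatments. For a unit vector $w\in\mathbb R^n$, put $\rho_w=|X^{\mathrm T}w|^2/D$. Selection depends only on quantities already observed, so it contributes no parameter-dependent factor to the likelihood. If the measured set is $J$, the posterior of $\theta_0$ is therefore normal with precision

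$$\sqrt r+\mathbf d_J^{\mathrm T}\Big(\sigma^2I+\frac{\tau'^2}DX_JX_J^{\mathrm T}\Big)^{-1}\mathbf d_J=\sqrt r+\max_{|w|=1,\ \operatorname{supp}w\subseteq J}\frac{(w^{\mathrm T}\mathbf d)^2}{\sigma^2+\tau'^2\rho_w}. \tag{11}$$

We bound (11) for all $J$ at once, by the union bound familiar from restricted isometry constants (Blanchard et al., 2011). Put

$$H_w=I(\rho_w\wedge1)\ \text{ in (a)},\qquad H_w=I(\rho_w\wedge1)+\frac{(w^{\mathrm T}\mathbf d)^2}{2D}\ \text{ in (b)}.$$

For fixed $w$, Chernoff's bound shows that $DI(\rho_w\wedge1)$ is stochastically dominated by a standard exponential variable. In (b), the same is true of the independent variable $(w^{\mathrm T}\mathbf d)^2/2$. Thus $\mathbb P(DH_w>s)\le(1+s)e^{-s}$ in both cases.

Fix $\delta,\delta'>0$, and take a $\delta'$-net of the unit sphere on each set of $r$ coordinates. The total number of net points is at most $(en/r)^r(1+2/\delta')^r=e^{DR+o(D)}$. With probability tending to one, $H_w\le R+\delta$ at all of them.

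An $r\times k$ standard Gaussian matrix has operator norm above $\sqrt r+\sqrt k+s$ with probability at most $e^{-s^2/2}$. A second union bound shows that all the matrices $X_J$, and in (b) all the vectors $\mathbf d_J$, have norm $O(\sqrt D)$ with probability tending to one. Moving to the nearest net point therefore changes $\sqrt{\rho_w}$ and $w^{\mathrm T}\mathbf d/\sqrt D$ by $O(\delta')$. On the net, $\rho_w\ge\rho(R+\delta)>0$. For sufficiently small $\delta'$, uniform continuity gives

$$H_w\le R+2\delta\quad\text{for all unit }w\text{ with at most }r\text{ nonzero entries}, \tag{12}$$

with probability tending to one.

In (a), $(w^{\mathrm T}\mathbf d)^2\le r$. By (11) and (12), $r$ times the posterior variance is at least $\sigma^2+\tau'^2\rho(R+2\delta)-o(1)$.

In (b), put $a=(w^{\mathrm T}\mathbf d)^2/(2DR)$. By (11) and (12), $2rL$ times the posterior variance is at least

$$\inf\Big\{\frac{\sigma^2+\tau'^2\rho}{a}:\ a>0,\ 0<\rho\le1,\ aR+I(\rho)\le R+2\delta\Big\}-o(1).$$

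As $\delta\downarrow0$ and $\tau'\uparrow\tau$, these two bounds tend to the stated limits.

It remains to pass from posterior variance to risk. Let $s_n$ be $r$ in (a) and $2rL$ in (b). Let $v_*$ be the corresponding bound above, without its $o(1)$ term. Under a normal posterior, the posterior mean minimizes expected truncated squared error. The prior mass outside the parameter set contributes $o(1)$ to any bounded loss. Hence, for every procedure and every fixed $M$,

$$\liminf\ \sup_{|\theta_0|\le1,\,|\beta|\le\tau}\mathbb E[s_n(\hat\theta-\theta_0)^2\wedge M]\ge\mathbb E[v_*N(0,1)^2\wedge M]. \tag{13}$$

Let $M\to\infty$, and then $\delta\downarrow0$ and $\tau'\uparrow\tau$. For $R=\infty$ in (a), the same argument with $\beta=0$ gives $v_*=\sigma^2$. ∎

**Proof of Corollary 4.** (a) Write $g_0=b^{\mathrm T}\psi$, where $\psi$ is the vector of known functions. Let $\Gamma=\sum_i\psi(x_i)\psi(x_i)^{\mathrm T}$ be their Gram matrix on the first $n_0=\lfloor n/2\rfloor$ units. Choose $M,B\to\infty$ so slowly that $MBD=o(rL)$ and $B=o(r)$. After reducing $r$ by at most $2B$, we may assume that $r/B$ is even. Put $s=MD/n_0$.

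Call $x$ *regular* if $\psi(x)$ lies in the range of $\Gamma$ and $\psi(x)^{\mathrm T}\Gamma^+\psi(x)\le s$, where $\Gamma^+$ is the pseudoinverse. Define $\phi(x)=s^{-1/2}(\Gamma^+)^{1/2}\psi(x)$ at regular points, and $\phi(x)=0$ elsewhere. With $\beta=s^{1/2}\Gamma^{1/2}b$, we have $\beta^{\mathrm T}\phi=g_0$ at regular points, and

$$|\beta|^2=MD\,n_0^{-1}\sum_ig_0(x_i)^2=O_P(MD).$$

Add a fresh point to the $n_0$ units. By exchangeability, its leverage has mean at most $D/(n_0+1)$. If the point is not regular, its leverage is at least $s/(1+s)$. By Markov's inequality, this has probability at most $1/M+D/n_0$, which tends to zero because $rL=o(n)$. The fourth moment bound on $g_0$ now gives $\|g_0-\beta^{\mathrm T}\phi\|=o_P(1)$. Thus (A.3) holds, in either model.

(b) Along a subsequence, $rL/D\to R<\infty$. Take the model of Theorem 5(a), with $d$ a fair sign independent of $x$, and with $z=d$ for the PLIVM. Then $V=\sigma^2$. Convergence to the oracle law along every parameter sequence would bound the left side of (13) by $\sigma^2$ for every $M$. This contradicts (13), since $\rho(R)>0$. ∎

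## References

R. Addanki, D. Arbour, T. Mai, C. Musco, and A. Rao. Sample constrained treatment effect estimation. *Advances in Neural Information Processing Systems*, 2022.

R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194, 2021.

J. D. Blanchard, C. Cartis, and J. Tanner. Compressed sensing: how sharp is the restricted isometry property? *SIAM Review*, 53, 2011.

V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins. Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21, 2018.

M. Cytrynbaum. The limits of experimental design: covariate balance beyond low dimension. arXiv:2608.18057, 2026.

J.-C. Deville and Y. Tillé. Efficient balanced sampling: the cube method. *Biometrika*, 91, 2004.

R. Douc and C. P. Robert. A vanilla Rao–Blackwellization of Metropolis–Hastings algorithms. *The Annals of Statistics*, 39, 2011.

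R. Dwivedi and L. Mackey. Kernel thinning. *Journal of Machine Learning Research*, 25, 2024.

W. Fithian and T. Hastie. Local case-control sampling: efficient subsampling in imbalanced data sets. *The Annals of Statistics*, 42, 2014.

K. Frankston, J. Kahn, B. Narayanan, and J. Park. Thresholds versus fractional expectation-thresholds. *Annals of Mathematics*, 194, 2021.

C. Harshaw, F. Sävje, D. A. Spielman, and P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *Journal of the American Statistical Association*, 119, 2024.

G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2018.

Y. P. Liu, A. Sah, and M. Sawhney. A Gaussian fixed point random walk. *Innovations in Theoretical Computer Science*, 2022.

E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik. A second moment proof of the spread lemma. arXiv preprint, 2022.

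Y. Qu, X. Xu, and H. Zhang. Uniform-design subsampling for compute-budgeted double machine learning. arXiv:2605.05772, 2026.

P. M. Robinson. Root-N-consistent semiparametric regression. *Econometrica*, 56, 1988.

Y. Shao, L. Wang, H. Lian, and H. Wang. Optimal subsampling for high-dimensional partially linear models via machine learning methods. *Journal of Machine Learning Research*, 26, 2025.

G. Smirnov and R. Vershynin. Discrepancy and Fisher information. Preprint.

H. Wang, M. Yang, and J. Stufken. Information-based optimal subdata selection for big data linear regression. *Journal of the American Statistical Association*, 114, 2019.

H. Wang, R. Zhu, and P. Ma. Optimal subsampling for large sample logistic regression. *Journal of the American Statistical Association*, 113, 2018.

L. Wang and N. M. Xi. Optimal subsampling beyond first order: pooling with a self-sizing pilot. arXiv:2612.11341, 2026.

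T. Zhang, Y. Ning, and D. Ruppert. Optimal sampling for generalized linear models under measurement constraints. *Journal of Computational and Graphical Statistics*, 30, 2021.
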